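\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}

\begin{document}

\title[The speed of unwinding of random polynomials]{On the Speed of Unwinding of Random Polynomials\\ with Roots away from the Unit Circle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Random Polynomials, Blaschke unwinding, Potential Theory, Harnack inequality}

\begin{abstract}
Let $p_n(z)=\prod_{k=1}^n(z-z_k)$, where the roots are independent and have an absolutely continuous law $\mu$ whose support is compact and disjoint from the unit circle. We determine, up to constants and in probability, how many terms of the Blaschke unwinding series are needed to approximate $p_n$ on the circle to a fixed relative accuracy. The answer is $n^{1/4}$ if the logarithmic potential of $\mu$ is constant on the circle, for instance if $\mu$ is radial. It is $n^{q/(4q-2)}$ if the maxima of the potential on the circle have order $2q$. On these scales the error decays exponentially. The Taylor series needs at least of order $n^{1/2}$ and $n$ terms, respectively.
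\end{abstract}

\maketitle

\section{Introduction and main results}

This paper is concerned with one question: how long does it take to unwind a random polynomial? Throughout, $\mu$ is an absolutely continuous probability measure on $\mathbb C$ with compact support disjoint from the unit circle $\T$, the points $z_1,\dots,z_n$ are independent with law $\mu$, and
$$p_n(z)=\prod_{k=1}^n(z-z_k).$$
A nonzero polynomial factors as $f=B_0G_0$, where $B_0$ is a finite Blaschke product and $G_0$ is a polynomial without roots in the open unit disk $\D$. We repeat this factorization,
$$a_k=G_k(0),\qquad G_k-a_k=B_{k+1}G_{k+1},$$
setting $B_{k+1}=z$ and $G_{k+1}=0$ if $G_k$ is constant. The sum of the first $k$ terms of the \emph{unwinding series} of $f$ is
$$U_kf=a_0B_0+a_1B_0B_1+\dots+a_{k-1}B_0B_1\cdots B_{k-1}.$$
Integrals over $\T$ are normalized, and $\|\cdot\|$ stands for either of the norms of $L^2(\T)$ and $L^\infty(\T)$. We begin with radial measures, for which Steinerberger and Wu \cite{sw} studied the first step of the algorithm (see \S2).

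\begin{theorem}\label{radial}
Let $\mu$ be absolutely continuous and radial, with compact support disjoint from $\T$. For every $\varepsilon>0$ there is $C=C(\mu,\varepsilon)$ such that, for all large $n$, with probability at least $1-\varepsilon$,
$$1-\frac{Ck}{n^{1/4}}\le\frac{\|p_n-U_kp_n\|}{\|p_n\|}\le C\exp\left(-\frac{k}{n^{1/4}}\right)\qquad\mbox{for all }k\ge0.$$
\end{theorem}

For other measures the exponent depends on the real-analytic function
$$u(\theta)=\int_{\mathbb C}\log|e^{i\theta}-w|\,d\mu(w).$$
If $u$ is not constant, it attains its global maximum at finitely many points. Let $\theta_*$ be the one among them at which $|p_n(e^{i\theta})|$ is largest, and let $2q$ be the order of the zero of $\max u-u$ at $\theta_*$. The integer $q$ is deterministic whenever all global maxima have the same order. We put
$$\gamma=\frac14\quad\mbox{if $u$ is constant},\qquad\gamma=\frac{q}{4q-2}\quad\mbox{otherwise}.$$

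\begin{theorem}[Main Result]\label{main}
Let $\mu$ be absolutely continuous, with compact support disjoint from $\T$. For every $\varepsilon>0$ there is $C=C(\mu,\varepsilon)$ such that, for all large $n$, with probability at least $1-\varepsilon$,
$$1-\frac{Ck}{n^{\gamma}}\le\frac{\|p_n-U_kp_n\|}{\|p_n\|}\le C\exp\left(-\frac{k}{n^{\gamma}}\right)\qquad\mbox{for all }k\ge0.$$
\end{theorem}

Any fixed relative error in $(0,1)$ is therefore first reached after a number of steps of order $n^\gamma$, with no logarithmic correction. The possible exponents are $1/2,1/3,3/10,2/7,\dots$ and their limit $1/4$. The example at the end of the paper shows that each of them occurs.

The lower bound is elementary. It holds for any $k$ terms of the expansion of $p_n$ in any orthonormal system of unimodular functions, even one adapted to $p_n$. The content of the theorem is that unwinding attains this optimal scale. This follows from a deterministic statement about polynomials whose modulus is concentrated in peaks of width $\delta$.

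\begin{theorem}[Peaked polynomials]\label{det}
For every $A\ge2$ there are $C,\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$, let $f$ be a polynomial without roots on $\T$ such that $\|f\|_\infty=1$, and put $V(\theta)=-\log|f(e^{i\theta})|$. Assume that
\begin{enumerate}
\item[(i)] $\int_\T|f|^{1/4}\le A\delta$ and $\max V\le A\int_\T V$,
\item[(ii)] $\delta|V'(\theta)|\le A(1+V(\theta))^{1-1/A}$ for all $\theta$,
\item[(iii)] $|f(e^{i\theta+\delta})f(e^{i\theta-\delta})|\le A|f(e^{i\theta})|^{3/2}$ for all $\theta$.
\end{enumerate}
Then
$$1-Ck\delta\le\frac{\|f-U_kf\|}{\|f\|}\le Ce^{-k\delta}\qquad\mbox{for all }k\ge0.$$
\end{theorem}

The constants depend neither on the degree of $f$ nor on how fast its phase oscillates. As a toy example, take $f=(z+a)^n/(1+a)^n$ with fixed $a>0$, $a\ne1$. Here $V/n$ is a fixed analytic function with a single zero, of order two, and the hypotheses hold with $\delta=n^{-1/2}$. The Taylor coefficients are concentrated near the index $n/(1+a)$, but unwinding needs only of order $\sqrt n$ steps.

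Several questions remain. We do not treat measures whose support meets $\T$, where (ii) breaks down. We also do not know whether the number of steps, divided by $n^\gamma$, has a limit law, or whether the error has a Gaussian tail in $k/n^\gamma$.

\section{Comparison with the Power Series}

\textbf{Unwinding.} The series is due to Coifman and was first investigated by Nahon \cite{nahon}, who observed exponential convergence numerically and noted that it terminates on polynomials. Qian \cite{qian}, who found it independently, proved that its terms are orthogonal and that its $L^2$ error never exceeds that of the Taylor series. Convergence in Sobolev spaces is due to Coifman and Steinerberger \cite{cs}, and in $H^p$ to Coifman and Peyri\`ere \cite{cp}.

Much less is known about the speed. Coifman, Steinerberger and Wu \cite[\S3.3--3.4]{csw} give a heuristic for exponential convergence, together with a class of functions whose unwinding series equals their Taylor series. Lukianchikov, Nazarchuk and Xue \cite{lnx} prove exponential convergence for a modified algorithm, in which the disk is enlarged to capture all roots. They also run experiments on polynomials with independent roots, and they leave open how the error depends on the law of the roots.

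\medskip
\textbf{Random polynomials.} Let $\mu$ be radial and supported outside $\overline\D$. Steinerberger and Wu \cite{sw} showed, for smooth densities, that $p_n-p_n(0)$ has only $o(n)$ roots in $\D$. They went on to remark that the origin is typically the only such root and that unwinding reduces to the power series; the latter suggestion also appears in \cite[\S2.8.3]{cw}. Their $o(n)$ bound is unaffected by our results, but the remark does not hold, as Theorem \ref{radial} and the following proposition show.

\begin{proposition}\label{taylor}
Let $\mu$ be as in Theorem \ref{main} and let $\varepsilon>0$. There is $c>0$ such that, for all large $n$, the following hold with probability at least $1-\varepsilon$.
\begin{enumerate}
\item[(a)] Every Taylor polynomial $T$ of $p_n$ at $0$ of degree at most $c\sqrt n$ satisfies $\|p_n-T\|\ge(1-\varepsilon)\|p_n\|$. If $u$ is not constant, this holds up to degree $cn$.
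\item[(b)] If $\mu$ is radial and supported outside $\overline\D$, then $p_n(z)=p_n(0)$ has at least $c\sqrt n$ solutions in $\D$.
\end{enumerate}
\end{proposition}

The extra roots come from the Gaussian fluctuations of $\log|p_n|$, which have size $\sqrt n$ and dominate where the potential is constant. For roots on $\T$, these fluctuations were used by Tucci and Whiting \cite{tw} to study the maximum modulus, and by Krishnapur, Lundberg and Ramachandran \cite{klr} to study lemniscates.

\section{Proofs}

We first prove four lemmata on the unwinding of an arbitrary polynomial and deduce Theorem \ref{det} from them. The probabilistic statements come last.

The following heuristic, which is not used in the proofs, explains the scale. Suppose $|f|\approx e^{-N\theta^2}$ and replace $|G_k-a_k|$ by $\max(|G_k|,|a_k|)$. This gives
$$\log|a_{k+1}|\approx\int_\T\max(\log|f|,\log|a_k|),$$
the recursion of the Cayley--Moser stopping problem \cite{moser}. It predicts that $-\log|a_k|$ has order $N/k^2$, so that the peak is reached near $k=\sqrt N$. For $k\gg N^{1/3}$, however, the predicted gain per step is far smaller than the possible error in the replacement. We therefore follow sums of consecutive terms, evaluated near the peak, rather than single coefficients.

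\subsection{Four Lemmata}
For $i\le j$ let $B_{i,j}=B_{i+1}\cdots B_j$ and $P_{i,j}=\sum_{l=i}^{j-1}a_lB_{i,l}$. Since $B_l(0)=0$ for $l\ge1$, we have in $\D$
\begin{equation}\label{basic}
G_i=P_{i,j}+B_{i,j}G_j,\qquad|B_{i,j}(z)|\le|z|^{j-i}.
\end{equation}
We measure what the algorithm subtracts between the times $s$ and $t$ by
$$S_{s,t}(z)=\max_{s\le i\le j\le t}|P_{i,j}(z)|.$$
This increases with the interval $[s,t]$ and is at least $|a_l|$ for $s\le l<t$. From \eqref{basic} and the identity $P_{i,j}=P_{i,l}+B_{i,l}P_{l,j}$ we get, in $\D$ and for $s\le i\le j\le t\le k$,
\begin{equation}\label{S}
|G_j|\ge|G_i|-S_{s,t},\qquad S_{s,t}\le2\max_{s\le l\le t}|G_l|,\qquad S_{s,k}\le S_{s,t}+S_{t,k}.
\end{equation}
For $z,w\in\D$ let $\varrho=|z-w|/|1-\overline zw|$. The exponential of the hyperbolic distance is
\begin{equation}\label{K}
K(z,w)=\frac{1+\varrho}{1-\varrho}\le\frac{4|1-\overline zw|^2}{(1-|z|^2)(1-|w|^2)}.
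\end{equation}
Our first observation is that $S_{s,t}$ obeys the Harnack inequality of a positive harmonic function.

\begin{lemma}\label{harnack}
For $i\le j$ and $z,w\in\D$,
$$\max_{i\le l\le j}|P_{l,j}(w)|\le K(z,w)\max_{i\le l\le j}|P_{l,j}(z)|.$$
In particular, $S_{s,t}(w)\le K(z,w)S_{s,t}(z)$.
\end{lemma}

\begin{proof}
Let $m$ be the maximum on the right and $K=K(z,w)$. For $i\le l<j$ put $b=|B_{l+1}(w)|$ and $\Delta=|B_{l+1}(w)-B_{l+1}(z)|$. The Schwarz--Pick lemma gives $\Delta\le\varrho(1-b^2+\Delta)$, hence $\Delta\le(K-1)(1-b)$. Since $P_{l,j}=a_l+B_{l+1}P_{l+1,j}$, the numbers $D_l=|P_{l,j}(w)-P_{l,j}(z)|$ satisfy
$$D_l\le bD_{l+1}+(1-b)(K-1)m,\qquad D_j=0.$$
By downward induction, $D_l\le(K-1)m$.
\end{proof}

\emph{For the rest of this subsection we assume that $M\ge2$ and that $\|G_l\|_\infty\le1$ for all $l$ up to the largest index under consideration.}

The next two lemmata have to exclude a strong cancellation in $G_i-P_{i,j}$. We use a Wronskian, as in the classical proof of Nevanlinna's second main theorem \cite[Ch.~2]{hayman}. Call $(i,j,w)$ \emph{admissible} if
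$$m:=|P_{i,j}(w)|>0,\qquad\max_{i\le l\le j}|P_{l,j}(w)|\le2m,\qquad|G_i(w)|,|G_j(w)|\ge e^{-M}.$$
Given such a triple, let $\zeta$ be the coordinate on $\D$ given by an automorphism sending $w$ to $0$. Primes denote derivatives in $\zeta$, and $K=K(w,\cdot)=(1+|\zeta|)/(1-|\zeta|)$. Write $P=P_{i,j}$ and $B=B_{i,j}$. Differentiating \eqref{basic} gives
\begin{equation}\label{wr}
\Xi:=P\frac{G_i'}{G_i}-P'=\phi\,G_j,\qquad\mbox{where}\quad\phi=B'+B\frac{G_j'}{G_j}-B\frac{G_i'}{G_i}.
\end{equation}
Both $\Xi$ and $\phi$ are holomorphic in $\D$, because $G_i$ and $G_j$ have no roots there. Lemma \ref{harnack} gives $|P|\le2mK$. By Cauchy's estimate, $|P'|\le CmK^2$, and $|P'|\le12m$ at $\zeta=0$. The Schwarz--Pick lemma gives $|B'|\le K$. The functions $-\log|G_i|$ and $-\log|G_j|$ are harmonic, nonnegative and at most $M$ at $\zeta=0$, so $|G_i'/G_i|$ and $|G_j'/G_j|$ are at most $2MK^2$. Thus, with an absolute constant $C$,
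\begin{equation}\label{wrb}
|\phi|\le CMK^2,\qquad|\Xi|\le CmMK^3.
\end{equation}

We now show that a large value of $G_s$ spreads to nearby points.

\begin{lemma}\label{spread}
For every $\kappa\ge2$ there is $C_\kappa$ with the following property. Suppose $S=S_{s,t}(z)\ge e^{-M}$ and $|G_s(z)|\ge e^\lambda S$, where $\lambda\ge C_\kappa\log M$. Then
$$|G_t(z')|\ge e^{\lambda/(4\kappa)}S\qquad\mbox{whenever }K(z,z')\le\kappa.$$
\end{lemma}

\begin{proof}
Constants in this proof depend only on $\kappa$. Choose $s\le i<j\le t$ with $|P_{i,j}(z)|=S$. By \eqref{S}, $|G_i(z)|$ and $|G_j(z)|$ are at least $e^{\lambda-1}S$, so $(i,j,z)$ is admissible with $m=S$. Since $S_{s,t}(z')\le\kappa S$, it suffices by \eqref{S} to show that one of $|G_i(z')|$, $|G_j(z')|$ is at least $e^{\lambda/(3\kappa)}S$.

The point $z'$ lies in the disk $|\zeta|\le r=(\kappa-1)/(\kappa+1)$. If $|G_i'/G_i|\le\lambda/2$ on this disk, then $|G_i(z')|\ge e^{\lambda/2-1}S$ and we are done. Suppose instead that $|G_i'/G_i|>\lambda/2$ at some point $\zeta_0$ of the disk. Put $r_1=(1+r)/2$ and $r_2=(1+r_1)/2$.

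We use the following fact twice. Let $R'<R$, and let $g$ be holomorphic with $|g|\le Q$ on $|\zeta|\le R$ and $|g|\ge1$ somewhere in $|\zeta|\le R'$. Then the Poisson integral $I$ of $\log|g|$ over $|\zeta|=R$ is at least $-C(R,R')\log Q$ on $|\zeta|\le R'$. This is Harnack's inequality for $\log Q-I$, combined with $I\ge\log|g|$.

First take $g=P/S$, $R'=r$ and $R=r_1$. As $\log|G_i'/G_i|$ is subharmonic, the Poisson integral of $\log|PG_i'/(SG_i)|$ over $|\zeta|=r_1$ is at least $\log\lambda-C$ at $\zeta_0$. So $|PG_i'/G_i|\ge c\lambda S$ somewhere on that circle, while $|P'|\le CS$ on all of it. For large $C_\kappa$ it follows that $|\Xi|\ge S$ somewhere on $|\zeta|=r_1$.

Next take $g=\Xi/S$, $R'=r_1$, $R=r_2$ and $Q=CM$. By \eqref{wr} and \eqref{wrb}, the harmonic function $v=\log|G_j/S|$ is at least $\log|g|-\log(CM)$ on $|\zeta|=r_2$. Hence $v\ge-C\log M$ on $|\zeta|\le r_1$. Harnack's inequality for $v+C\log M$ yields
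$$v(z')\ge\frac{r_1-r}{r_1+r}\,v(z)-C\log M\ge\frac{\lambda-1}{2\kappa}-C\log M\ge\frac{\lambda}{3\kappa}.\qedhere$$
\end{proof}

A large value of $G_s$ also forces the partial sums to grow.

\begin{lemma}\label{grow}
There is an absolute constant $C_0$ with the following property. Suppose $S=S_{s,t}(z)\ge e^{-M}$, $|G_s(z)|\ge M^{C_0}S$ and $(k-t)(1-|z|)\ge C_0\log M$. Then $S_{t,k}(z)\ge MS$.
\end{lemma}

\begin{proof}
Suppose not, so that $S_{s,k}(z)\le2MS$. Let $J$ be the set of points $w$ of the segment $[0,z]$ with $K(z,w)\le M$. Then $S_{s,k}\le2M^2S$ on $J$. Put $g=M^{C_0}S/2$, and choose $s\le i\le j\le t$ and $w\in J$ maximizing
$$|P_{i,j}(w)|\,\min(|G_i(w)|,g)\,K(z,w)^{13}.$$
Testing with $w=z$ and using \eqref{S} shows that the maximum is at least $Sg$. Hence $m=|P_{i,j}(w)|$ satisfies $M^{-13}S\le m\le MS$, and $|G_i(w)|\ge M^{-14}g\ge8M^2S$ if $C_0$ is large. By \eqref{S},
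\begin{equation}\label{large}
|G_l(w)|\ge\tfrac34|G_i(w)|\ge6M^2S\qquad(i\le l\le k).
\end{equation}
Maximality now gives $|P_{l,j}(w)|\le2m$ for $i\le l\le j$. So $(i,j,w)$ is admissible.

By \eqref{basic}, $e^{-M}<|G_i(w)-P_{i,k}(w)|\le|w|^{k-t}$. The inner endpoint of $J$ is either $0$ or at distance at least $M(1-|z|)/2$ from $\T$, so it violates this inequality for large $C_0$. We can therefore move $w$ toward the origin within $J$. This motion multiplies $K(z,w)$ by $(1+|\zeta|)/(1-|\zeta|)$, and maximality forces $|P'/P|+|G_i'/G_i|\ge26$ at $\zeta=0$. As $|P'/P|\le12$ there, we get $|\Xi(w)|\ge2m$.

Now consider the holomorphic function
$$F=\Xi-\phi P_{j,k}=\Xi\cdot(1-P_{j,k}/G_j)=\phi B_{j,k}G_k.$$
The middle expression and \eqref{large} give $|F(w)|\ge m$. Since $|P_{j,k}|\le2M^2SK\le2M^{15}mK$, the first expression and \eqref{wrb} give $|F(\xi)|\le CM^{16}mK(w,\xi)^3$ for $\xi\in\D$. The last expression shows that $F$ vanishes to order at least $k-t$ at $\xi=0$. We apply the maximum principle to $F(\xi)\xi^{-(k-t)}(1-\overline w\xi)^{-6}$ on the disk $|\xi|\le|w|^{1/2}$. By \eqref{K}, this gives
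$$m\le|F(w)|\le CM^{16}m|w|^{(k-t)/2}\le CM^{16-C_0/2}m$$
with $C$ absolute, which is false for large $C_0$.
\end{proof}

If $|G_s(z)|=e^{-M}$, then \eqref{basic} alone shows that the partial sums catch up with $G_s(z)$ within about $M/(1-|z|)$ steps. The next lemma replaces $M$ by an arbitrarily small power of $M$. It is the source of the gain over the Taylor series.

\begin{lemma}\label{key}
For every $\eta>0$ there is $C=C(\eta)$ such that $S_{s,t}(z)\ge e^{-M}$ and $(k-t)(1-|z|)\ge CM^\eta$ imply
$$S_{s,k}(z)\ge M^{-C}|G_s(z)|.$$
\end{lemma}

\begin{proof}
Fix an integer $\kappa\ge2$ with $(8\kappa)^{\eta/2}\ge33$, and an integer $C_1\ge\max(C_0,C_\kappa,2)$. Increasing $M$, we may assume $M\ge\kappa$. Put
$$\lambda_r=(8\kappa)^rC_1\log M,\qquad\tau_r=33^r(C_1+16\kappa)(C_0\log M+2).$$
We prove by induction on $r\ge0$ that, for all $z$, all $s\le t\le k$ and all $S\ge e^{-M}$,
\begin{equation}\label{claim}
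S_{s,t}(z)\ge S,\quad|G_s(z)|\ge e^{2\lambda_r}S,\quad(k-t)(1-|z|)\ge\tau_r\quad\Longrightarrow\quad S_{s,k}(z)\ge e^{\lambda_r}S.
\end{equation}
Suppose the hypotheses hold and the conclusion fails. For every $t'\in[t,k]$, the number $S'=S_{s,t'}(z)$ then satisfies $|G_s(z)|\ge e^{\lambda_r}S'$. So Lemmas \ref{spread} and \ref{grow} apply to the interval $[s,t']$. Let $y=1-|z|$ and $d=\lceil C_0(\log M)/y\rceil$. By Lemma \ref{grow},
\begin{equation}\label{next}
S_{t',t'+d}(z)\ge MS'\qquad\mbox{if }t'+d\le k.
\end{equation}
If $r=0$, then $k-t\ge C_1d$, and $C_1$ applications of \eqref{next} give a contradiction.

Let $r\ge1$ and $d'=\lceil2\tau_{r-1}/(\kappa y)\rceil$. We claim that
\begin{equation}\label{round}
S_{s,t'+d+d'}(z)\ge e^{\lambda_{r-1}/2}S'\qquad\mbox{if }t'+d+d'\le k.
\end{equation}
Lemma \ref{spread} gives $|G_{t'}(z')|\ge e^{2\lambda_{r-1}}S'$ whenever $K(z,z')\le\kappa$. If $z'=0$ is allowed, this is a lower bound for $|a_{t'}|$, and \eqref{round} follows. Otherwise take $z'\in[0,z]$ with $K(z,z')=\kappa$, so that $1-|z'|\ge\kappa y/2$. By \eqref{next} and Lemma \ref{harnack}, $S_{t',t'+d}(z')\ge S'$. The induction hypothesis at $z'$ gives $S_{t',t'+d+d'}(z')\ge e^{\lambda_{r-1}}S'$. Returning to $z$ costs a factor $\kappa\le e^{\lambda_{r-1}/2}$, which proves \eqref{round}. Since
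$$16\kappa(d+d')y\le16\kappa(C_0\log M+2)+32\tau_{r-1}\le\tau_r,$$
we can apply \eqref{round} $16\kappa$ times. This gains a factor $e^{\lambda_r}$, a contradiction. Thus \eqref{claim} holds.

Finally, consider $\Delta=\log(|G_s(z)|/S_{s,t'}(z))$, which is at most $M$ for $t'\ge t$. If $\Delta\ge2\lambda_0$, take the largest $r$ with $2\lambda_r\le\Delta$. Then $\lambda_r\ge\Delta/(16\kappa)$ and $\tau_r\le M^{\eta/2}\tau_0$. By \eqref{claim}, increasing $t'$ by $\lceil\tau_r/y\rceil$ reduces $\Delta$ to at most $(1-1/(16\kappa))\Delta$. After $O(\kappa\log M)$ such rounds we have $\Delta<2\lambda_0=2C_1\log M$, and at most $CM^\eta/y$ steps have been used.
\end{proof}

\subsection{Proof of Theorem \ref{det}}
Constants now depend only on $A$. We have $f-U_kf=B_0\cdots B_kG_k$, so the error equals $\|G_k\|$. Define
\begin{equation}\label{psi}
\psi_k=\frac{f}{B_0\cdots B_k}=\frac{G_0}{B_{0,k}}=G_k+\sum_{i<k}\frac{a_i}{B_{i,k}}.
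\end{equation}
The last sum is holomorphic on $|z|\ge1$ and vanishes at infinity. Hence $G_k$ is the part of nonnegative degree of the Laurent series of $\psi_k$ in $|z|\ge1$.

\medskip
\emph{Step 1: the lower bound.} By \eqref{psi} and (i),
\begin{equation}\label{ak}
|a_k|=\Big|\int_\T\psi_k\Big|\le\|f\|_1\le A\delta.
\end{equation}
Thus $\|U_kf\|_\infty\le Ak\delta$, which settles the uniform norm. By (ii), the function $(1+V)^{1/A}$ is $\delta^{-1}$-Lipschitz. As $\min V=0$, this implies
$$\|f\|_2^2\ge c\delta\qquad\mbox{and}\qquad N:=\int_\T V\le C\delta^{-A}.$$
Since $\|G_{k+1}\|_2^2=\|G_k\|_2^2-|a_k|^2$, we get $(1-Ck\delta)\|f\|_2^2\le\|G_k\|_2^2\le\|f\|_2^2$. This proves the lower bound in $L^2$.

Put $k^*=\lfloor1/\delta\rfloor$. For $k\le k^*$ we have $\|G_k\|_\infty\le1+A$, so the upper bound holds in that range for both norms. To go further, we prove in Steps 2--4 that
\begin{equation}\label{goal}
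|\psi_{k^*}(e^{i\theta_0-\delta})|\ge c|f(e^{i\theta_0})|^{5/4}\qquad\mbox{for every }\theta_0.
\end{equation}

\medskip
\emph{Step 2: local coordinates.} Fix $\theta_0$ and let $V_0=V(\theta_0)$. We regard functions on $\overline\D$ as functions on the half-plane $y\ge0$ through $z=\exp(i\theta_0+i\delta x-\delta y)$. The function $\log|\psi_k|$ is superharmonic there and increases with $k$. On $y=0$ it equals $-V(\theta_0+\delta x)$. Put
$$\alpha=\frac1{4A},\qquad\beta=16^{-A},\qquad Q(L)=\{|x|\le L^{2\alpha},\ 0\le y\le L^\alpha\}.$$
Note that $\beta^{2\alpha}=1/4$. If $L\ge1+V_0$ and $|x|\le2L^{2\alpha}$, the Lipschitz bound gives $1+V(\theta_0+\delta x)\le3^AL$. Then (ii) gives
\begin{equation}\label{Vloc}
V(\theta_0+\delta x)\le V_0+CL^{1-2\alpha}.
\end{equation}
The function $-\log|G_0|$ is the Poisson integral of $V$, and $V\le AN$. From a point of $Q(L)$, the boundary set $|x|>2L^{2\alpha}$ has harmonic measure $O(L^{-\alpha})$. Therefore
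\begin{equation}\label{start}
\log|\psi_0|\ge-V_0-CL^{1-\alpha}\quad\mbox{on }Q(L),\qquad\mbox{if }L\ge\max(N,1+V_0).
\end{equation}

\medskip
\emph{Step 3: the level does not jump.} For $k\ge1$ let $L_k$ be the value of $-\log S_{0,k}$ at the point $(x,y)=(0,1)$. This sequence is nonincreasing, and $L_1=-\log|a_0|=N$. We claim that
\begin{equation}\label{nojump}
L_{k+1}\ge\beta L_k\qquad\mbox{if }1\le k\le k^*\mbox{ and }L_k\ge8A\log(A+1).
\end{equation}
If $L_k\le2\log(1/\delta)$, then \eqref{ak} gives $|a_k|\le Ae^{-L_k/2}$. Otherwise we have on $\T$
$$|G_k|\le|f|+ke^{-L_k}\le|f|+e^{-L_k/2}.$$
This is at most $2$ everywhere. It is at most $2e^{-L_k/2}$ on the set $\{V\ge N/2\}$, which has measure at least $1/(2A)$ by (i). Since $\log|a_k|\le\int_\T\log|G_k|$, we get $|a_k|\le2e^{-L_k/(4A)}$. In both cases
$$e^{-L_{k+1}}\le e^{-L_k}+|a_k|\le(A+1)e^{-L_k/(4A)},$$
and \eqref{nojump} follows because $\beta\le1/(8A)$.

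\medskip
\emph{Step 4: induction over levels.} Let $L_*=D(1+V_0)$, where $D=D(A)$ is large. The constants $C$ in the induction do not depend on $D$. If $N/\beta<L_*$, then \eqref{goal} follows from \eqref{start} with $L=L_*$. So assume $N/\beta\ge L_*$.

Put $k_0=0$ and $\Lambda_0=N/\beta$. Let $k_{j+1}$ be the least $k\ge1$ with $L_k\le\beta\Lambda_j$, and let $\Lambda_{j+1}=L_{k_{j+1}}$. Thus $k_1=1$ and $\Lambda_1=N$. With $\nu=\beta^3/2$, we prove the following for every $j$ such that $\Lambda_j\ge L_*$:
\begin{enumerate}
\item[(a$_j$)] $k_{j+1}$ exists, and $k_{j+1}\le1+\delta^{-1}\sum_{r<j}\Lambda_r^{-\alpha/2}$;
\item[(b$_j$)] $|\psi_{k_j}|\ge e^{-\nu\Lambda_j}$ on $Q(\Lambda_j)$;
\item[(c$_j$)] $\big|\log|G_{k_j}/\psi_{k_j}|\big|\le\sum_{r<j}\Lambda_r^{-1}$ on $Q(\Lambda_j)\cap\{y\ge1\}$.
\end{enumerate}
The $\Lambda_r$ decrease at least geometrically. For large $D$, both sums are thus at most $1/2$, even when the term $r=j$ is included. In particular, all times used below are at most $k^*$. For large $D$ we also have
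\begin{equation}\label{absorb}
V_0+C\Lambda^{1-\alpha}\le\nu\beta^2\Lambda\qquad\mbox{whenever }\Lambda\ge L_*.
\end{equation}
Statements (a$_0$) and (c$_0$) are trivial, and (b$_0$) follows from \eqref{start} and \eqref{absorb}.

Assume the three statements for $j$. Write $s=k_j$, $t=k_{j+1}$, $\Lambda=\Lambda_j$, $W=\Lambda^{2\alpha}$ and $H=\Lambda^\alpha$. By \eqref{nojump} at $k=t-1$, or directly if $j=0$,
$$\beta^2\Lambda\le\Lambda_{j+1}\le\beta\Lambda.$$
By \eqref{S}, the value of $S_{s,t}$ at $(0,1)$ therefore lies between $e^{-\beta\Lambda}-e^{-\Lambda}$ and $e^{-\beta^2\Lambda}$. Our coordinate map does not increase hyperbolic distances, so the factor $K$ between $(0,1)$ and $(x,y)$ is at most $(x^2+y^2+1)/y$. As $3W^2\le\Lambda$, Lemma \ref{harnack} gives
\begin{equation}\label{Sbox}
e^{-\Lambda/2}\le S_{s,t}\le\Lambda e^{-\beta^2\Lambda}\qquad\mbox{on }\{|x|\le W,\ 1\le y\le W\}.
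\end{equation}

To prove (a$_{j+1}$), put $k=t+\lfloor\delta^{-1}\Lambda^{-\alpha/2}\rfloor$ and let $z$ be the point $(0,H)$. We have $\delta H\le1$ for small $\delta_0$, because $\Lambda\le C\delta^{-A}$. Hence $(k-t)(1-|z|)\ge\Lambda^{\alpha/2}/4$. By (b$_j$) and (c$_j$), $|G_s(z)|\ge e^{-\nu\Lambda-1}$. In view of \eqref{Sbox}, Lemma \ref{key} applies to $f/(1+A)$ with $M=\Lambda$ and $\eta=\alpha/4$. Together with Lemma \ref{harnack}, it gives
$$L_k\le\nu\Lambda+C\log\Lambda\le\beta^3\Lambda\le\beta\Lambda_{j+1}.$$
Thus $k_{j+2}\le k$, which is (a$_{j+1}$).

Next, for $s\le l\le t$, \eqref{basic} gives $G_l/\psi_l=(G_s/\psi_s)(1-P_{s,l}/G_s)$. On $Q(\Lambda)\cap\{y\ge1\}$, we obtain from (b$_j$), (c$_j$) and \eqref{Sbox} that $|P_{s,l}/G_s|\le\Lambda e^{1+\nu\Lambda-\beta^2\Lambda}\le1/(2\Lambda)$. So on this set
\begin{equation}\label{compare}
\big|\log|G_l/\psi_l|\big|\le\sum_{r\le j}\Lambda_r^{-1}\le1\qquad(s\le l\le t).
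\end{equation}
This contains (c$_{j+1}$).

It remains to prove (b$_{j+1}$). For $|x|\le W/2$, apply the minimum principle to $\log|\psi_s|$ in the half-disk of radius $H$ centered at $(x,0)$. We have \eqref{Vloc} on its diameter and (b$_j$) on its arc. From $(x,y)$ with $y\le1$, the arc has harmonic measure $O(1/H)$. Therefore
\begin{equation}\label{low}
\log|\psi_s|\ge-V_0-C\Lambda^{1-\alpha}\qquad\mbox{on }\{|x|\le W/2,\ 0\le y\le1\}.
\end{equation}
By \eqref{S} and \eqref{Sbox}, there is $l\in[s,t]$ with $|G_l|\ge e^{-\Lambda/2}/2$ at the point $(0,W)$. The function $h=\log((1+A)/|G_l|)$ is nonnegative, harmonic and bounded on $y\ge1$. So it is the Poisson integral of its values on the line $y=1$. We have $h(0,W)\le\Lambda$. By \eqref{compare}, \eqref{low} and $|\psi_l|\ge|\psi_s|$, we also have $h(x',1)\le V_0+C\Lambda^{1-\alpha}$ for $|x'|\le W/2$.

Let $|x|\le W/4$ and $1<y\le H$. For $|x'|>W/2$, the Poisson kernels of $(x,y)$ and $(0,W)$ satisfy
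$$\frac{y-1}{(x-x')^2+(y-1)^2}\le\frac{40H}{W}\cdot\frac{W-1}{x'^2+(W-1)^2}.$$
Splitting the Poisson integral at $|x'|=W/2$, we find
$$h(x,y)\le V_0+C\Lambda^{1-\alpha}+40\Lambda^{-\alpha}h(0,W)\le V_0+C\Lambda^{1-\alpha}.$$
By \eqref{compare}, \eqref{low} and $|\psi_t|\ge|\psi_l|\ge|\psi_s|$, it follows that
$$\log|\psi_t|\ge-V_0-C\Lambda^{1-\alpha}\qquad\mbox{on }\{|x|\le W/4,\ 0\le y\le H\}.$$
This set contains $Q(\Lambda_{j+1})$, so \eqref{absorb} gives (b$_{j+1}$). The induction is complete.

Now take the last $j$ with $\Lambda_j\ge L_*$. Then $\Lambda_j\le L_*/\beta^2$, and \eqref{low} gives, at the point $(0,1)$,
$$\log|\psi_{k^*}|\ge-V_0-C(D(1+V_0))^{1-\alpha}\ge-\tfrac54V_0-C'.$$
This is \eqref{goal}.

\medskip
\emph{Step 5: reflection.} Let $k\ge k^*$ and $\mathcal B=B_0\cdots B_k$. By \eqref{goal} and \eqref{basic},
$$|\mathcal B(e^{i\theta-\delta})|\le Ce^{-k\delta}|f(e^{i\theta-\delta})|\,|f(e^{i\theta})|^{-5/4}.$$
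A finite Blaschke product satisfies $|\mathcal B(1/\overline z)|=1/|\mathcal B(z)|$. Using (iii), we get
$$|\psi_k(e^{i\theta+\delta})|=|f(e^{i\theta+\delta})|\,|\mathcal B(e^{i\theta-\delta})|\le Ce^{-k\delta}|f(e^{i\theta})|^{1/4}.$$
Recall that $G_k$ is the part of nonnegative degree of the Laurent series of $\psi_k$. Cauchy's formula and Parseval's identity on $|z|=e^\delta$ give, by (i),
$$\|G_k\|_\infty\le\frac C\delta e^{-k\delta}\int_\T|f|^{1/4}\le Ce^{-k\delta},\qquad\|G_k\|_2^2\le Ce^{-2k\delta}\int_\T|f|^{1/2}\le Ce^{-2k\delta}\|f\|_2^2.$$
This proves the theorem. \qed

\subsection{Proof of Theorem \ref{main}}
Write
$$\log|p_n(e^{i\theta})|=nu(\theta)+\sqrt n\,X_n(\theta).$$
For $w$ in the support of $\mu$, the $m$-th Fourier coefficient of $\ell_w(\theta)=\log|e^{i\theta}-w|$ is bounded by $Ce^{-3\sigma|m|}$, with fixed $C,\sigma>0$. We apply the central limit theorem in the Hilbert space with squared norm $\sum|\widehat g(m)|^2e^{4\sigma|m|}$. It shows that $X_n$ converges in law to a Gaussian process $X$ with the covariance of $\ell_{z_1}$. By Skorokhod's representation theorem we may assume that the convergence is almost sure. It is then uniform, with all derivatives, on the strip $|\operatorname{Im}\theta|\le\sigma$.

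For distinct points $e^{i\theta},e^{i\theta'}$, the functions $w\mapsto\ell_w'(\theta)$ and $w\mapsto\ell_w(\theta)-\ell_w(\theta')$ are nonconstant and harmonic off a finite set. Their level sets have area zero. As $\mu$ is absolutely continuous, $X'(\theta)$ and $X(\theta)-X(\theta')$ have positive variance.

Let $f=p_n/\|p_n\|_\infty$ and $\delta=n^{-\gamma}$. The function $V=-\log|f(e^{i\theta})|$ is determined by $X_n$ and extends holomorphically to the strip, where
$$-\log|f(e^{i\theta+\delta})f(e^{i\theta-\delta})|=2\operatorname{Re}V(\theta+i\delta).$$
By Taylor's formula, (iii) therefore follows from
\begin{equation}\label{second}
\delta^2|V''(\tau)|\le\tfrac12V(\theta)+C\qquad(\theta\in\mathbb R,\ |\tau-\theta|\le\delta).
\end{equation}
Since $V\ge0$ on $\mathbb R$, Taylor's formula also gives
\begin{equation}\label{glaeser}
V'(\theta)^2\le2V(\theta)\sup_{\mathbb R}|V''|.
\end{equation}
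We show that, almost surely, (i), (ii) and \eqref{second} hold for all large $n$, with constants that are random but independent of $n$. The hypotheses of Theorem \ref{det} become weaker as $A$ grows. Hence some deterministic $A=A(\mu,\varepsilon)$ works with probability at least $1-\varepsilon$ for all large $n$, and the theorem follows.

\medskip
\emph{Case 1: $u$ is constant.} Here $V=\sqrt n(\max X_n-X_n)$ and $\delta=n^{-1/4}$, so $\delta^2|V''|\le C$ on the strip. This gives \eqref{second}, and \eqref{glaeser} gives (ii).

For (i) we use Bulinskaya's lemma \cite[Ch.~1]{aw}: if a process $Y$ on a compact interval has $C^1$ paths and the variables $Y(\theta)$ have uniformly bounded densities, then almost surely $Y$ and $Y'$ have no common zero. It applies to $Y=X'$, whose variance is continuous and positive. So $X$ is nonconstant and has finitely many maximum points, all nondegenerate. For large $n$, the function $X_n$ has a critical point and satisfies $X_n''\le-c$ in a fixed neighborhood of each of them. Outside these neighborhoods, $\max X_n-X_n\ge c$. Consequently $\int e^{-V/4}\le C\delta$. Finally, $V/\sqrt n\to\max X-X\not\equiv0$ uniformly, so $\max V\le C\int V$.

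\medskip
\emph{Case 2: $u$ is not constant.} Now $V/n\to\max u-u$ uniformly, so again $\max V\le C\int V$. Almost surely, $X$ takes distinct values at the maximum points of $u$, and $X'$ vanishes at none of them. For large $n$, the point $\theta_*$ is the one where $X$ is largest. Rotate so that $\theta_*=0$, and write $u(0)-u(\theta)=b\theta^{2q}+O(|\theta|^{2q+1})$ with $b>0$. Put $\rho=n^{-1/(4q-2)}$, so that
$$\sqrt n=n\rho^{2q-1},\qquad\delta=\rho^q\le\rho,\qquad n\rho^{2q-2}\delta^2=1.$$
Fix a small $\theta_1>0$.

For $\theta_1\le|\theta|\le\pi$ we have
$$V(\theta)\ge V(\theta)-V(0)=n(u(0)-u(\theta))+\sqrt n(X_n(0)-X_n(\theta))\ge c\sqrt n.$$
Indeed, the second term is at least $c\sqrt n$ near the other maximum points of $u$, and the first is at least $cn$ away from them. On the strip, $\delta^2|V''|\le C\delta^2n=C(\sqrt n)^{1-1/(2q-1)}$, which is at most $CV(\theta)^{1-1/(2q-1)}$. This gives \eqref{second} for these $\theta$, and \eqref{glaeser} gives (ii).

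We turn to $|\theta|\le\theta_1$. Locally uniformly in $s$, and with two derivatives,
$$\frac{V(\rho s)-V(0)}{n\rho^{2q}}\longrightarrow bs^{2q}-X'(0)s.$$
The limit has a single real critical point $s_*\ne0$, which is a nondegenerate minimum. If $R$ is large, then $V(\theta)-V(0)\ge cn\theta^{2q}$ for $R\rho\le|\theta|\le\theta_1$. Hence $V$ attains its minimum, which is $0$, at a point $t_n=(s_*+o(1))\rho$, and
$$V(\theta)\ge cn(\rho+|\theta|)^{2q-2}(\theta-t_n)^2\qquad(|\theta|\le\theta_1).$$
We also have $|V''(\tau)|\le Cn(\rho+|\tau|)^{2q-2}$ for complex $|\tau|\le2\theta_1$. Put $x=|\theta-t_n|/\delta$ and $\omega=(1+|\theta|/\rho)^{2q-2}$, so that $1\le\omega\le C(1+x)^{2q-2}$. Since $V(t_n)=V'(t_n)=0$, these bounds yield
$$c\omega x^2\le V(\theta)\le C\omega x^2,\qquad\delta|V'(\theta)|\le C\omega x,\qquad\delta^2|V''(\tau)|\le C\omega\quad(|\tau-\theta|\le\delta).$$
For bounded $x$, (ii) and \eqref{second} are immediate. For large $x$ we have $V\le Cx^{2q}$, hence
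$$\delta|V'|\le CV/x\le CV^{1-1/(2q)},\qquad\delta^2|V''(\tau)|\le CV/x^2\le V/2.$$
Finally, the two lower bounds for $V$ give $\int e^{-V/4}\le C\delta+e^{-c\sqrt n}\le C\delta$. This completes (i). \qed

\subsection{Proof of Theorem \ref{radial} and Proposition \ref{taylor}}
If $\mu$ is radial, then $u$ is constant, so Theorem \ref{radial} is a special case of Theorem \ref{main}.

For the proposition we keep the notation and the coupling of the previous proof, where we saw that $N=\int V$ is at least $c\sqrt n$ in Case 1 and at least $cn$ in Case 2. The Poisson kernel at radius $1/2$ is at least $1/3$. Hence $|f|\le|G_0|\le e^{-N/3}$ on $|z|=1/2$, and the $j$-th Taylor coefficient of $f$ has modulus at most $2^je^{-N/3}$. Every Taylor polynomial of degree at most $N/3$ is thus bounded by $2(2/e)^{N/3}$ on $\T$. As $\|f\|\ge(n+1)^{-1/2}$, this proves (a).

In the setting of (b), write $p_n=p_n(0)\exp(\sqrt nF_n)$ in $\D$, with $F_n(0)=0$. On $\T$, the real part of $F_n$ is $X_n-\int X_n$. So $F_n$ converges locally uniformly to a holomorphic function that vanishes at $0$ and is nonconstant, because $X$ is nonconstant. By Rouch\'e's theorem, for all large $n$ the set $F_n(\D)$ contains a disk around $0$ whose random radius does not depend on $n$. This disk contains at least $c\sqrt n$ of the points $2\pi im/\sqrt n$ with $m\in\mathbb Z$. Each gives a different solution of $p_n(z)=p_n(0)$. In both parts, the random constants can be replaced by deterministic ones outside an event of probability $\varepsilon$. \qed

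\subsection{An explicit example}
We show that every exponent $q/(4q-2)$ arises from an arbitrarily small smooth perturbation of a radial law. Let $\chi$ be a smooth probability density with compact support in $(1,\infty)$, and put $\chi_m=\int r^{-m}\chi(r)\,dr$. Given $q\ge1$, expand $(1-\cos\theta)^q=\sum_{m=0}^qb_m\cos m\theta$. For small $\eta>0$,
$$d\mu(re^{it})=\chi(r)\left(1+\eta\sum_{m=1}^q\frac{2mb_m}{\chi_m}\cos mt\right)dr\,\frac{dt}{2\pi}$$
is a probability measure. The expansion
$$\log|e^{i\theta}-re^{it}|=\log r-\sum_{m\ge1}\frac{\cos m(\theta-t)}{mr^m}\qquad(r>1)$$
gives $u(\theta)=\mathrm{const}-\eta(1-\cos\theta)^q$. This function has a single maximum, of order $2q$. By Theorem \ref{main}, unwinding takes of order $n^{q/(4q-2)}$ steps for each small $\eta>0$, compared with $n^{1/4}$ for $\eta=0$.

\end{document}
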